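# Gaussian Domination for the High Dimensional Spatial-Sign Test

Claude

*Autonomous unpublished manuscript*

## Abstract

The null law of the high-dimensional spatial-sign statistic is usually approximated by a Gaussian quadratic form. We ask on which side of this approximation the statistic lies. For every elliptical distribution, dimension and sample size, we show that each moment of the statistic is at most the corresponding moment of the quadratic form. This follows from a Wick-type inequality for polynomials in inner products of spatial signs. It yields a Hanson–Wright inequality with the Gaussian constants. It also shows that the kurtosis parameter $\kappa_4$ of Zhao and Feng (2026) takes exactly the values in $[1,9)$. We then prove that the weighted chi-square calibration and a Gaussian wild bootstrap have vanishing relative size error at all levels $q$ with $\log(1/q)=o(\sqrt n)$. No condition on the dimension, the scatter matrix or the radial moments is needed, and this range of levels is optimal.

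## 1 Introduction

Location tests for high-dimensional data commonly rest on the squared norm of a sample average, with the diagonal terms corrected or removed (Bai and Saranadasa, 1996; Chen and Qin, 2010). Wang, Peng and Li (2015) applied this construction to spatial signs and obtained a test suited to heavy-tailed elliptical data.

Under strong correlation such statistics are not asymptotically normal. Zhou et al. (2019) proposed a chi-square calibration for the sign statistic, and Wang and Xu (2022) treated mean-based statistics under arbitrary covariances. Zhao and Feng (2026) showed that the standardized sign statistic $T_n$ is close in law to a Gaussian quadratic form $Q_p$ if $\kappa_4=o(n^{2/3})$. Here $\kappa_4$ is the kurtosis of the inner product of two signs. They proved $\kappa_4\le p$ and examined several special scatter matrices. Feng and Wang (2026) developed a two-sample theory, with conditions that involve the directional fourth moments of the standardized signs.

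These results control absolute errors. They do not cover the very small levels that arise when many tests are run together. For quadratic forms in fixed dimension, Fang, Liu and Shao (2023) obtained fast relative error bounds in the range $\log(1/q)=o(n^{1/3})$, without assuming symmetry. Their constants depend on the dimension and on an exponential moment of the standardized observations. Fang and Koike (2023) give a general approach to such bounds.

The obstacle for spatial signs is that their standardized projections have no uniform moment bound (Remark 4.3). The sub-Gaussian estimates of Han and Liu (2018), for example, involve the condition number of the scatter matrix.

We obtain two main results.

* **Domination.** The inequality $\mathbb E T_n^k\le \mathbb E Q_p^k$ holds for all $k$, $n$, $p$ and all scatter matrices. More generally, replacing signs by Gaussian vectors with the same covariance cannot decrease the mean of a polynomial with nonnegative coefficients in their inner products.
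* **Calibration at small levels.** The quantiles of $Q_p$, and those of a Gaussian wild bootstrap, give size $q\{1+o(1)\}$ uniformly over elliptical laws when $\log(1/q)=o(\sqrt n)$. Both statements fail when $\log(1/q)$ is of order $\sqrt n$.

Our starting point is the integral representation that Dürre, Tyler and Vogel (2016) gave for second and fourth moments of spatial signs. The new step is a change of variable under which moments of every order can be compared by monotonicity. The resulting inequality resembles those of Newman (1975) for ferromagnets and of Nayar and Oleszkiewicz (2012) for rotation invariant vectors. The second result uses Lindeberg's method. That method was applied to relative errors by Kuchibhotla, Mukherjee and Banerjee (2021), and averaging over the order of replacement appears in Deng and Zhang (2020).

Section 2 states the domination theorems and their consequences. Section 3 treats the bootstrap, Section 4 gives examples that establish sharpness, and Section 5 concludes. The main proofs are in the Appendix.

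## 2 Spatial Sign based Test

Let $X_1,\dots,X_n$, $n\ge2$, be independent copies of $\mu+r\Gamma u$. Here $u$ is uniform on $\mathbb S^{p-1}$, the radius $r>0$ is independent of $u$, and $\Sigma=\Gamma\Gamma^\top\neq0$. We work throughout under $H_0:\mu=0$. The signs $U_i=X_i/\|X_i\|$ then have the law of $Y/\|Y\|$ with $Y\sim N(0,\Sigma)$.

After rotating and discarding the kernel of $\Sigma$, we may assume
$$\Sigma=\operatorname{diag}(\gamma_1,\dots,\gamma_p),\qquad \gamma_1\ge\dots\ge\gamma_p>0 .$$
Then $\Sigma_U=\mathbb E U_1U_1^\top=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$ has trace one, and $\lambda_1\ge\dots\ge\lambda_p$ by Lemma 6.1. In the notation of Zhao and Feng (2026), put
$$\tau=\operatorname{tr}(\Sigma_U^2),\qquad \alpha_j=\lambda_j/\sqrt\tau,\qquad \sigma_n^2=\binom n2\tau,\qquad \kappa_4=\mathbb E(U_1^\top U_2)^4/\tau^2 .$$
With independent $G_i\sim N(0,\Sigma_U)$ and $Z_j\sim N(0,1)$, define
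$$T_n=\frac1{\sigma_n}\sum_{i<j}U_i^\top U_j,\qquad T_n^{(G)}=\frac1{\sigma_n}\sum_{i<j}G_i^\top G_j,\qquad Q_p=\frac1{\sqrt2}\sum_{j=1}^p\alpha_j(Z_j^2-1).$$
The letters $c,C$ denote positive universal constants that may change from line to line.

### 2.1 Finite-sample null distribution

Call a matrix *aligned* if it is diagonal with nonnegative, nonincreasing entries. The identity and $\Sigma_U$ are aligned, and so is any product of aligned matrices.

**Theorem 2.1.** *Let $V_1,\dots,V_m$ be independent, each distributed either as $U_1$ or as $G_1$. Let $P(x_1,\dots,x_m)$ be a polynomial with nonnegative coefficients in bilinear forms $x_i^\top Bx_j$. Here $i=j$ is allowed, and $B$ is an aligned matrix that may vary from form to form. Then*
$$0\le \mathbb E P(V_1,\dots,V_m)\le \mathbb E P(G_1,\dots,G_m).$$

In the spherical case this follows from Jensen's inequality, because $G_1$ has the law of $U_1$ times an independent radius. In general $\Sigma_U$ is not proportional to $\Sigma$, and the direction of $G_1$ does not have the law of $U_1$.

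**Theorem 2.2.** *For all $n\ge2$ and all integers $k\ge1$,*
$$0\le \mathbb E T_n^k\le \mathbb E (T_n^{(G)})^k\le \mathbb E Q_p^k .$$
*Moreover, $\sup_n\mathbb E T_n^k=\mathbb E Q_p^k$ for each $\Sigma$.*

The Gaussian tail bound of Laurent and Massart (2000) therefore holds for $T_n$ with unchanged constants.

**Corollary 2.3.** *For $|t|<1/(\sqrt2\alpha_1)$ we have $\mathbb E e^{tT_n}\le\mathbb E e^{|t|Q_p}$. For every $y>0$ and either choice of sign,*
$$\mathbb P\big(\pm T_n\ge\sqrt{2y}+\sqrt2\,\alpha_1y\big)\le e^{-y}.\tag{2.1}$$
*The same bounds hold for $T_n^{(G)}$ and $Q_p$.*

The next corollary shows that the hypothesis $\kappa_4=o(n^{2/3})$ holds in every elliptical model.

**Corollary 2.4.** *For every $p$ and $\Sigma$,*
$$\kappa_4<3+6\,\frac{\operatorname{tr}(\Sigma_U^4)}{\tau^2}\le9 .$$

Since $T_n$ and $Q_p$ have equal means, neither can dominate the other stochastically. Their upper tails nevertheless agree in ratio over a wide range. For $0<q\le1/2$, let $\ell=\log(e/q)$ and define $c_q$ by $\mathbb P(Q_p>c_q)=q$.

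**Theorem 2.5.** *There are universal constants $c,C>0$ such that, for all $p$ and $\Sigma$ and whenever $\ell\le c\sqrt n$,*
$$\left|\frac{\mathbb P(T_n>c_q)}{q}-1\right|\le C\Big(\frac{\ell^2}{n}\Big)^{1/10}.$$

## 3 Wild Bootstrap

The quantile $c_q$ depends on the unknown spectrum of $\Sigma_U$. Random sign changes of the $U_i$ give an exact test, but its standard Monte Carlo version needs of order $1/q$ draws to reject at level $q$. Gaussian multipliers avoid this cost.

Let $A$ be the $n\times n$ matrix with $A_{ii}=0$ and $A_{ij}=U_i^\top U_j/\sigma_n$ for $i\ne j$. For $g\sim N(0,I_n)$ independent of the data, put
$$T_N^*=\frac1{\sigma_n}\sum_{i<j}g_ig_jU_i^\top U_j=\tfrac12\,g^\top Ag .$$
This is the Gaussian wild bootstrap of Zhao and Feng (2026) with one change: the signs are taken at the hypothesized center instead of the sample spatial median. Write $\mathbb P^*$ for probability given the data, and define $\hat c_q$ by $\mathbb P^*(T_N^*>\hat c_q)=q$.

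Given the data, $T_N^*$ has the law of $\sum_j\hat a_j(Z_j^2-1)$, where the $\hat a_j$ are the eigenvalues of $A/2$. Its tail can be computed by one-dimensional numerical inversion (Imhof, 1961). The unknown factor $\sigma_n$ cancels in the rejection rule $T_n>\hat c_q$.

**Theorem 3.1.** *There are universal constants $c,C>0$ such that, for all $p$ and $\Sigma$ and whenever $\ell\le c\sqrt n$,*
$$\left|\frac{\mathbb P(T_n>\hat c_q)}{q}-1\right|\le C\Big(\frac{\ell^2}{n}\Big)^{1/10}.$$

In particular, Bonferroni's method with these critical values asymptotically controls the familywise error over $e^{o(\sqrt n)}$ elliptical location hypotheses of arbitrary dimensions.

## 4 Examples

Sharpness can be checked analytically within the equicorrelated family $\Sigma=(1-\rho)I_p+\rho\mathbf 1\mathbf 1^\top$, $0\le\rho\le1$.

**Proposition 4.1.** *The set of values of $\kappa_4$ over all elliptical distributions is $[1,9)$.*

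*Proof.* Jensen's inequality and Corollary 2.4 give $1\le\kappa_4<9$. Fix $\rho\in(0,1)$ and let $p\to\infty$. By the law of large numbers, the bounded variable $U_1^\top U_2$ converges in law to $L_1L_2$, where $L_i=\sqrt\rho\,Z_i/(1-\rho+\rho Z_i^2)^{1/2}$. Hence
$$\kappa_4\to(\mathbb E L_1^4)^2/(\mathbb E L_1^2)^4 .$$
By dominated convergence, this limit tends to $9$ as $\rho\downarrow0$. For fixed $p$, the parameter $\kappa_4$ is continuous in $\rho$ and equals $1$ at $\rho=1$. The intermediate value theorem completes the proof. ∎

**Proposition 4.2.** *Let $\rho=1$ and $n^{-1/2}\log(1/q)\to\beta\in(0,\infty)$. Then $\mathbb P(T_n>c_q)/q$ and $\mathbb P(T_n>\hat c_q)/q$ both converge to $e^{-\beta^2/3}$.*

Thus the range $\log(1/q)=o(\sqrt n)$ cannot be enlarged uniformly in $\Sigma$.

**Remark 4.3.** Theorem 2.1 needs both ellipticity and alignment.

1. For the uniform law on the $2p$ signed coordinate vectors, $\kappa_4=p$. Symmetry and unit length are therefore not enough.
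2. Let $\Sigma=\operatorname{diag}(1,\eta^2)$. The second coordinate of $U_1$ satisfies $U_{12}^2=\eta^2W^2/(1+\eta^2W^2)$ with $W$ standard Cauchy. So $\mathbb E U_{12}^2=\eta/(1+\eta)$, while $\mathbb E U_{12}^4\ge\frac14\mathbb P(|W|\ge1/\eta)\sim\eta/(2\pi)$. The kurtosis of $U_{12}$ diverges as $\eta\to0$. For $B=\operatorname{diag}(0,1)$, the theorem thus fails even up to a constant factor.

## 5 Conclusion

Under ellipticity, the Gaussian quadratic form bounds every null moment of the spatial-sign statistic at every sample size. This removes the kurtosis condition from the limit theory and gives calibrations with small relative error in the optimal uniform range of levels. We do not claim that the exponent $1/10$ is optimal, and Theorem 3.1 does not cover median-centered signs. We do not know whether $\mathbb P(T_n>x)\le C\,\mathbb P(Q_p>x)$ holds for all $x$ with a universal constant.

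## 6 Appendix

We write $\|\cdot\|_k$ for the $L^k$ norm of a random variable and $|\cdot|_k$ for the $\ell^k$ norm of a vector. We use three standard Gaussian facts (Vershynin, 2018; Gordon, 1985).

* **(F1)** If $F\ge0$ is an $L$-Lipschitz function of a standard Gaussian vector, then $\|F\|_k\le\mathbb E F+CL\sqrt k$.
* **(F2)** $\|\sum_ja_j(Z_j^2-1)\|_k\le C(\sqrt k\,|a|_2+k|a|_\infty)$.
* **(F3)** If $\mathbf Z$ is a standard Gaussian matrix with at most $n$ rows and $M$ is fixed, then $\mathbb E\|\mathbf ZM\|_{\rm op}\le\sqrt n\|M\|_{\rm op}+\|M\|_F$.

### 6.1 Proof of Theorem 2.1

For $t>0$ put
$$d_j=\frac{t\gamma_j}{1+2t\gamma_j},\qquad d=\sum_jd_j,\qquad s=\frac12\sum_j\log(1+2t\gamma_j).$$
The map $t\mapsto s$ is an increasing bijection of $(0,\infty)$. We regard $d$ and $\Pi=\operatorname{diag}(d_1,\dots,d_p)/d$ as functions of $s$.

**Lemma 6.1.**

*(i) $0<d(s)<s$.*

*(ii) $\Pi(s)$ is aligned, and $s\mapsto\operatorname{tr}\{B\Pi(s)\}$ is nonincreasing for every aligned $B$.*

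*(iii) Let $\psi$ be a homogeneous polynomial of degree $2k\ge2$, and let $Z\sim N(0,I_p)$. Then*
$$\mathbb E\psi(U_1)=\int_0^\infty\mathbb E\psi\big(\Pi(s)^{1/2}Z\big)\,\frac{d(s)^{k-1}}{(k-1)!}\,e^{-s}\,\mathrm ds .$$
*In particular, $\Sigma_U=\mathbb E\,\Pi(E)$ for a standard exponential variable $E$.*

*Proof.* Part (i) follows from $x/(1+x)<\log(1+x)$ for $x>0$.

For (ii), note that $d_j$ is nonincreasing in $j$. For $j<l$, the ratio
$$\frac{d_j}{d_l}=\frac{\gamma_j}{\gamma_l}\cdot\frac{1+2t\gamma_l}{1+2t\gamma_j}$$
is nonincreasing in $t$. Thus $d_j(t')d_l(t)\le d_j(t)d_l(t')$ for $t<t'$. Summing over $j\le m<l$ shows that $\sum_{j\le m}d_j/d$ is nonincreasing in $t$. Every aligned matrix is a nonnegative combination of the projections onto the first $m$ coordinates, $1\le m\le p$. This proves (ii).

For (iii), let $Y\sim N(0,\Sigma)$ and insert
$$\|Y\|^{-2k}=\frac1{(k-1)!}\int_0^\infty t^{k-1}e^{-t\|Y\|^2}\,\mathrm dt$$
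into $\mathbb E\psi(U_1)=\mathbb E\{\psi(Y)\|Y\|^{-2k}\}$. Fubini's theorem applies because $\psi$ is bounded on the sphere. Multiplying the $N(0,\Sigma)$ density by $e^{-t\|y\|^2}$ gives $e^{-s}$ times the $N(0,\Sigma(I+2t\Sigma)^{-1})$ density. Since $t\Sigma(I+2t\Sigma)^{-1}=d\,\Pi$, homogeneity gives
$$\mathbb E\psi(U_1)=\frac1{(k-1)!}\int_0^\infty e^{-s}d^{\,k}\,\mathbb E\psi(\Pi^{1/2}Z)\,\frac{\mathrm dt}t .$$
Finally, $\mathrm ds=d\cdot\mathrm dt/t$. ∎

It suffices to prove the theorem when $P$ is a single product of bilinear forms. If some $x_i$ occurs an odd number of times, both expectations vanish by symmetry. Otherwise let $x_i$ occur $2k_i$ times. Let $I$ be the set of indices with $k_i\ge1$ for which $V_i$ is a sign.

Consider first independent centered Gaussian vectors with aligned covariances. Wick's formula expresses the mean of $P$ as a sum over all choices $\mathfrak p$ of a pairing of the occurrences of each $x_i$. The pairs and the bilinear forms join into disjoint cycles. Each cycle contributes the trace of a product, which contains one covariance matrix for each of its pairs and one matrix $B$ for each of its forms. The term indexed by $\mathfrak p$ is the product of these traces.

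In this product, put $\Pi(s_{il})$ in the place of the $l$th pair of $x_i$ when $i\in I$. Put $\Sigma_U$ in the place of every other pair. Call the result $\Psi_{\mathfrak p}((s_{il}))$.

With the other arguments fixed, $\Psi_{\mathfrak p}$ is a nonnegative multiple of $\operatorname{tr}\{B'\Pi(s_{il})\}$ for an aligned $B'$. Hence $\Psi_{\mathfrak p}$ is nonnegative and linear in each $\Pi(s_{il})$. By Lemma 6.1(ii), it is also nonincreasing in each $s_{il}$.

Applying Lemma 6.1(iii) to each $i\in I$ gives
$$\mathbb E P(V)=\sum_{\mathfrak p}\int\Psi_{\mathfrak p}\big((s_{il}=s_i)\big)\prod_{i\in I}\frac{d(s_i)^{k_i-1}e^{-s_i}}{(k_i-1)!}\,\mathrm ds_i\ \ge0 .$$
Let $E_{il}$ be independent standard exponential variables. The sum $E_{i\cdot}=\sum_{l\le k_i}E_{il}$ has density $s^{k_i-1}e^{-s}/(k_i-1)!$. Therefore
$$\mathbb E P(V)\le\sum_{\mathfrak p}\mathbb E\Psi_{\mathfrak p}\big((s_{il}=E_{i\cdot})\big)\le\sum_{\mathfrak p}\mathbb E\Psi_{\mathfrak p}\big((s_{il}=E_{il})\big)=\mathbb E P(G).\tag{6.1}$$
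The first inequality uses $d(s)<s$, and the second uses $E_{i\cdot}\ge E_{il}$. For the equality, independence and linearity allow each $\Pi(E_{il})$ to be replaced by its mean $\Sigma_U$. What remains is Wick's formula for $\mathbb E P(G)$. ∎

### 6.2 Proof of Theorem 2.2 and its corollaries

The first two inequalities of Theorem 2.2 are instances of Theorem 2.1. The $n\times n$ matrix $\mathbf 1\mathbf 1^\top-I_n$ has eigenvalues $n-1,-1,\dots,-1$. Diagonalizing it gives
$$T_n^{(G)}\overset d=\theta_nQ_p-\bar Q_n,\qquad\theta_n=\sqrt{1-1/n},\qquad\bar Q_n=\frac{\sum_{l=1}^{n-1}Q^{(l)}}{\sqrt{n(n-1)}},\tag{6.2}$$
where $Q_p,Q^{(1)},\dots,Q^{(n-1)}$ are independent and identically distributed. For $m\ge2$, the $m$th cumulant of $T_n^{(G)}$ is thus that of $Q_p$ multiplied by
$$\frac{(n-1)^m+(-1)^m(n-1)}{\{n(n-1)\}^{m/2}}\in[0,1].$$
The upper bound holds because this is the sum of the $m$th powers of the entries of a unit vector. The cumulants of $Q_p$ are nonnegative, and moments are polynomials in cumulants with nonnegative coefficients. This proves the third inequality.

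For fixed $\Sigma$, the central limit theorem and the identity $2\sigma_nT_n=\|\sum_iU_i\|^2-n$ give $T_n\to Q_p$ in law. The bounds on even moments give uniform integrability, so all moments converge. This proves Theorem 2.2.

Summing the moment inequalities gives the first claim of Corollary 2.3. Expanding the logarithm gives
$$\log\mathbb E e^{tQ_p}=\sum_{m\ge2}\frac{(\sqrt2t)^m}{2m}\sum_j\alpha_j^m\le\frac{t^2}{2(1-\sqrt2\alpha_1|t|)} .$$
Chernoff's bound then yields (2.1). The same estimate shows that
$$\mathbb E e^{\sqrt n|\bar Q_n|}\le2e\qquad(n\ge12).\tag{6.3}$$

For Corollary 2.4, we have $\mathbb E(G_1^\top G_2)^4=3\tau^2+6\operatorname{tr}(\Sigma_U^4)$. The first inequality in (6.1) is strict here, since $k_1=k_2=2$. ∎

### 6.3 Three lemmas

Put
$$\delta=\frac{\ell^2}n,\qquad\varepsilon=\delta^{2/9},\qquad h=\Big(\frac{\ell}{1+\alpha_1^2\ell}\Big)^{1/2},\qquad b=\frac h\varepsilon,\qquad v=\frac{1+\alpha_1^2\ell}n .$$
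In Sections 6.3 and 6.4, $\delta$ is smaller than a suitable universal constant. In particular, $n$ is large. Note that $b^2v=\ell/(\varepsilon^2n)$ does not depend on $\Sigma$.

For a real vector $a$ and a large universal constant $C_0$, consider the conditions
$$|a|_2\ge\tfrac12,\qquad|a|_\infty\le C_0(\alpha_1+n^{-1/2}),\qquad\max_ja_j\ge\alpha_1/C_0-C_0n^{-1/2}.\tag{6.4}$$
The weights $a_j=\alpha_j/\sqrt2$ of $Q_p$ satisfy them.

**Lemma 6.2.** *The eigenvalues of $A/2$ satisfy (6.4) with probability at least $1-Ce^{-\sqrt n}$.*

*Proof.* *First condition.* The quantity $\|A\|_F^2/2$ is a U-statistic with kernel $(U_1^\top U_2)^2/\tau$. This kernel is nonnegative, has mean $1$, and has second moment at most $9$. Let $m=\lfloor n/2\rfloor$. Hoeffding's (1963) representation as an average of means of $m$ independent terms gives, for $t>0$,
$$\mathbb E e^{-tm\|A\|_F^2/2}\le e^{m(-t+9t^2/2)} .$$
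Taking $t=1/18$ yields $\mathbb P(\|A\|_F^2<1)\le e^{-m/72}$.

*Second condition.* Let $k=\lceil\sqrt n\rceil$. For $I\subset\{1,\dots,n\}$, put $A^I_{ij}=A_{ij}1\{i\in I,\,j\notin I\}$. Then $A$ is four times the average of $A^I$ over all $I$.

Theorem 2.1 applies to $\operatorname{tr}\{(A^IA^{I\top})^k\}$. The Gaussian version of the nonzero block of $A^I$ is $\mathbf Z_1\Sigma_U\mathbf Z_2^\top/\sigma_n$, where $\mathbf Z_1,\mathbf Z_2$ are independent standard Gaussian matrices with at most $n$ rows. Apply (F1) and (F3) first to $\mathbf Z_1$, using that $\Sigma_U\mathbf Z_2^\top$ has rank at most $n$, and then to $\mathbf Z_2$. This gives
$$\big\|\|A^I\|_{\rm op}\big\|_{2k}\le\frac{n^{1/(2k)}}{\sigma_n}\big\|\|\mathbf Z_1\Sigma_U\mathbf Z_2^\top\|_{\rm op}\big\|_{2k}\le\frac{C\sqrt n(\sqrt n\lambda_1+\sqrt\tau)}{\sigma_n}\le C(\alpha_1+n^{-1/2}).$$
By Minkowski's and Markov's inequalities, the second condition fails with probability at most $e^{-2k}$.

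*Third condition.* Write $U_i=(U_{i1},U_i')$ and $w_i=\operatorname{sign}(U_{i1})$. Then
$$\tfrac12w^\top Aw=\frac1{\sigma_n}\sum_{i<j}|U_{i1}||U_{j1}|+T',\qquad T'\overset d=\frac1{\sigma_n}\sum_{i<j}U_i'^\top U_j',$$
because the law of $U_i$ is invariant under coordinate sign changes. By the same invariance, every monomial in the coordinates has nonnegative mean. Hence
$$\|T'\|_{2k}\le\|T_n\|_{2k}\le\|Q_p\|_{2k}\le Ck,$$
and $|T'|\le C\sqrt n$ outside an event of probability $e^{-2k}$.

Theorem 2.1 with $B=\operatorname{diag}(1,0,\dots,0)$ gives $\mathbb E U_{11}^4\le3\lambda_1^2$. By the Paley–Zygmund inequality, $\mathbb P(U_{11}^2\ge\lambda_1/2)\ge1/12$. With probability at least $1-e^{-cn}$, at least $n/24$ indices therefore satisfy $U_{i1}^2\ge\lambda_1/2$. On these events,
$$\lambda_{\max}(A)\ge w^\top Aw/n\ge c\alpha_1-Cn^{-1/2}.\qquad∎$$

The next lemma shows that the relevant Gaussian tails change little over distances that are small compared with $1/h$.

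**Lemma 6.3.** *Let $a$ satisfy (6.4), and let $\bar F$ be the survival function of $Y=\sum_ja_j(Z_j^2-1)$. If $\bar F(x)=q$, then for all real $u$,*
$$|\bar F(x+u)/q-1|\le C\sqrt{h|u|}\,e^{Ch|u|}.$$

*Proof.* Fix a small constant $c_1\in(0,1)$ that depends only on $C_0$.

*Case $\alpha_1^2\ell>c_1$.* Since $\ell/n$ is small, $a_+:=\max_ja_j\ge c\alpha_1\ge c/h$. The hazard rate of $|Z_1|$ at $z\ge0$ is at most $z+1$. So the hazard rate of $Z_1^2$ at $y>0$ is at most $\frac12+\frac1{2\sqrt y}$. Integrate this bound and condition on all coordinates except one with weight $a_+$. For all real $y$ and $u$, we obtain
$$\Big|\log\frac{\bar F(y+u)}{\bar F(y)}\Big|\le\sqrt{\frac{|u|}{a_+}}+\frac{|u|}{2a_+}.\tag{6.5}$$
The claim follows.

*Case $\alpha_1^2\ell\le c_1$.* Now $\sqrt\ell\le\sqrt2h$, and $\nu:=|a|_2^2/|a|_\infty^2\ge24\ell$ by the choice of $c_1$. Since $|a|_2\ge1/2$, it suffices to treat $|a|_2=1$.

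Let $V=\sum_ja_j^2Z_j^2$. Concavity of the logarithm gives $\mathbb E e^{-tV}\le(1+2t/\nu)^{-\nu/2}$ for $t>0$. Integrating against $t^{m-1}/(m-1)!$ shows that, for integers $1\le m\le\nu/4$,
$$\mathbb E V^{-m}\le\prod_{i=1}^m\frac\nu{\nu-2i}\le2^m .$$

The vector field $(a_jZ_j/(2V))_j$ has inner product $1$ with $\nabla Y$. Gaussian integration by parts along this field, justified by the negative moments above, shows that $Y$ has density
$$-\bar F'(y)=\mathbb E[1\{Y>y\}\Xi],\qquad\Xi=\frac Y{2V}+\frac{\sum_ja_j^3Z_j^2}{V^2}.$$
Let $k=\lceil2\ell\rceil$, so that $2k\le\nu/4$. Since $|\Xi|\le(|Y|+1)/V$, the Cauchy–Schwarz inequality and (F2) give $\|\Xi\|_k\le C\sqrt\ell$. By Hölder's inequality,
$$-\bar F'(y)\le C\sqrt\ell\,\bar F(y)^{1-1/k}.$$
Thus $\log\bar F$ is $C_1h$-Lipschitz on $\{\bar F\ge e^{-2\ell}\}$, for a universal $C_1$. As $q\ge e^{-\ell}$ and $\ell\ge1$, this set contains $(-\infty,x+1/(C_1h)]$. The claim follows for $u\le1/(C_1h)$. For larger $u$ it is trivial, since then $0\le\bar F(x+u)/q\le1$. ∎

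We now set up one replacement argument for both theorems. Let $e_i$ be independent Rademacher variables, and consider two cases.

| Case | $Y_i^0$ | $Y_i^1$ | $\zeta_i^0$ | $\zeta_i^1$ | $x$ |
|---|---|---|---|---|---|
| I | $G_i$ | $U_i$ | $e_i$ | $e_i$ | $c_q$ |
| II | $U_i$ | $U_i$ | $g_i$ | $e_i$ | $\hat c_q$ |

For $t\in[0,1]$, let $\omega_i$ be independent Bernoulli$(t)$ variables, independent of everything else. Put
$$V_i=\zeta_i^{\omega_i}Y_i^{\omega_i},\qquad T(t)=\frac1{\sigma_n}\sum_{i<j}V_i^\top V_j .$$
In Case I, $T(0)$ has the law of $T_n^{(G)}$. In Case II, $T(0)=T_N^*$. In both cases $(T(1),x)$ has the law of $(T_n,x)$. In Case II this holds because $\hat c_q$ is unchanged when each $U_i$ is replaced by $e_iU_i$.

Let $f(y)=1/(1+e^{-y})$ and $M_z(t)=\mathbb E f\big(b\{T(t)-x\}+z\big)$.

**Lemma 6.4.** *In both cases and for every real $z$,*
$$|M_z(1)-M_z(0)|\le C\delta^{1/9}\{M_z(0)+q\}.$$

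*Proof.* Let $\mathcal F_i$ be generated by all variables with index $j\ne i$, together with $U_i$ in Case II. Then $x$ is $\mathcal F_i$-measurable. For $\omega\in\{0,1\}$, put
$$D_i^\omega=\frac1{\sigma_n}(Y_i^\omega)^\top\sum_{j\ne i}V_j,\qquad H_i=\mathbb E\big[(D_i^0)^4+(D_i^1)^4\mid\mathcal F_i\big],\qquad H=\sum_iH_i .$$
Let $k=\lceil\ell\rceil$ and $m=4k+4$.

*Step 1: moment bounds.* We show that
$$\|D_i^\omega\|_m\le C\sqrt{\ell v},\qquad\|H\|_k\le Cnv^2.\tag{6.6}$$
Let $J=\sum_j\alpha_j^2Z_j^2$. By (F1), $\|\sqrt J\|_m\le C\sqrt{nv}$. If $W=\sum_jw_jG_j$ with fixed weights, then
$$\frac{W^\top\Sigma_UW}{\sigma_n^2}\overset d=\frac{2|w|_2^2}{n(n-1)}\,J.\tag{6.7}$$

In Case I, condition on the $\omega_j$. Each $V_j$ is then distributed as $U_1$ or as $G_1$. Theorem 2.1 and (6.7) give
$$\|D_i^\omega\|_m\le\|Z_1\|_m\big\|\sqrt{2J/n}\big\|_m\le C\sqrt{\ell v}.$$
Next take independent copies $Y_{(1)},\dots,Y_{(k)}$ of $Y_i^\omega$. Theorem 2.1, applied to $n-1+k$ vectors, gives
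$$\mathbb E\Big\{\mathbb E[(D_i^\omega)^4\mid\mathcal F_i]^k\Big\}=\mathbb E\prod_{l=1}^k\Big(\frac1{\sigma_n}Y_{(l)}^\top\sum_{j\ne i}V_j\Big)^4\le\mathbb E\{3(2J/n)^2\}^k\le(Cv^2)^k .$$
Minkowski's inequality now gives (6.6).

In Case II, write $D_i=D_i^0=D_i^1$, so that $H=2|D|_4^4$. Condition on the multipliers and put $w_j=|\zeta_j^{\omega_j}|$. By symmetry of the $U_j$, replacing the multipliers by the $w_j$ preserves the joint law of the $|D_i|$. Also $\||w|_2\|_m\le C\sqrt n$. The first bound in (6.6) then follows as in Case I.

For the second bound, $D$ is four times the average over $I\subset\{1,\dots,n\}$ of the vectors with entries
$$D_i^I=1\{i\in I\}\,\frac1{\sigma_n}U_i^\top\sum_{j\notin I}w_jU_j .$$
Theorem 2.1 applies to $|D^I|_4^{4k}$. In the Gaussian version, condition on $W=\sum_{j\notin I}w_jG_j$. The nonzero entries are then independent normal variables with variance $W^\top\Sigma_UW/\sigma_n^2$. For $\xi\sim N(0,I_n)$, (F1) gives
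$$\big\||\xi|_4\big\|_{4k}\le(3n)^{1/4}+C\sqrt k\le Cn^{1/4}.$$
Together with (6.7) and Minkowski's inequality, this yields $\||D|_4\|_{4k}\le Cn^{1/4}\sqrt v$. So (6.6) holds in Case II as well.

*Step 2: a differential inequality.* The function $f$ satisfies $|f^{(4)}|\le Cf\le C$ and $f(y+u)\le e^{|u|}f(y)$. The remainder $R(y,u)$ of its cubic Taylor expansion at $y$ therefore obeys
$$|R(y,u)|\le Cu^4\min\{1,e^{|u|}f(y)\}.$$
Let $\zeta$ be Rademacher or standard normal. Treating $|u|\le1$ and $|u|>1$ separately gives
$$\mathbb E|R(y,\zeta u)|\le C\{u^4f(y)+u^m\}.\tag{6.8}$$

Write $\phi(y)=f(b(y-x)+z)$, and let $T_{-i}$ be $T(t)$ with $V_i$ set to zero. Differentiating the Bernoulli product measure gives
$$M_z'(t)=\sum_i\mathbb E\big[\phi(T_{-i}+\zeta_i^1D_i^1)-\phi(T_{-i}+\zeta_i^0D_i^0)\big].$$
Given $\mathcal F_i$, the two increments are symmetric and have equal variances. The cubic Taylor polynomials therefore cancel in expectation.

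Since $\phi$ is positive and increasing, symmetry also gives $\phi(T_{-i})\le2\mathbb E[\phi(T(t))\mid\mathcal F_i]$. By (6.8),
$$|M_z'(t)|\le Cb^4\,\mathbb E[\phi(T(t))H]+C\sum_{i,\omega}\mathbb E(bD_i^\omega)^m.\tag{6.9}$$

As $\phi\le1$, Hölder's inequality and (6.6) bound the first term by
$$Cb^4nv^2M_z(t)^{1-1/k}=C\delta^{1/9}M_z(t)^{1-1/k}.$$
Separating the cases $M\ge e^{-\ell}$ and $M<e^{-\ell}$ shows that $M^{1-1/k}\le e(M+e^{-\ell})$ for all $M\ge0$.

For the second term, (6.6) gives
$$\|bD_i^\omega\|_m\le\vartheta:=\frac{C\ell}{\varepsilon\sqrt n}=C\delta^{5/18}\le e^{-1}.$$
That term is thus at most $Cn\vartheta^4e^{-4\ell}=C\delta^{1/9}\ell^2e^{-4\ell}\le C\delta^{1/9}q$.

Hence $|M_z'(t)|\le C\delta^{1/9}\{M_z(t)+q\}$, and Grönwall's inequality finishes the proof. ∎

### 6.4 Proof of Theorems 2.5 and 3.1

Let $K=\log(1/\varepsilon)$ and $|z|\le K$. We first show that, in both cases,
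$$M_z(0)=q\{1+O(\sqrt{\varepsilon K})\}.\tag{6.10}$$
Let $\Lambda$ be an independent random variable with distribution function $f$. It satisfies $\mathbb E e^{|\Lambda|/2}<\infty$.

In Case I, let $\bar F$ be the survival function of $Q_p$. By (6.2), $M_z(0)=\mathbb E\bar F(c_q+u)$ with
$$u=(\theta_n^{-1}-1)c_q+\theta_n^{-1}\{\bar Q_n+(\Lambda-z)/b\}.$$
The median of $Q_p$ is at least $-1$, and (2.1) gives $c_q\le\sqrt{2\ell}+\sqrt2\alpha_1\ell$. Thus $h|c_q|\le C\ell$. Since $\ell/n\le\varepsilon$ and $h/\sqrt n\le\varepsilon$,
$$h|u|\le C\varepsilon\big(K+|\Lambda|+\sqrt n|\bar Q_n|\big).$$
Lemma 6.3 and (6.3) now give (6.10).

In Case II, let $\bar F$ be the conditional survival function of $T_N^*$. Then
$$M_z(0)=\mathbb E\bar F\big(\hat c_q+(\Lambda-z)/b\big).$$
On the event of Lemma 6.2, Lemma 6.3 applies with $h|u|\le\varepsilon(K+|\Lambda|)$. The complementary event has probability at most $Ce^{-\sqrt n}\le Cq/n$, because $\ell\le\sqrt n/2$. This again gives (6.10).

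By Lemma 6.4,
$$M_z(1)=q\{1+O(\delta^{1/9}+\sqrt{\varepsilon K})\}=q\{1+O(\delta^{1/10})\}.$$
For every real $y$,
$$f(y-K)-2\varepsilon f(y)\le1\{y>0\}\le(1+\varepsilon)f(y+K).$$
Substituting $y=b\{T(1)-x\}$ and taking expectations proves both theorems. ∎

### 6.5 Proof of Proposition 4.2

Here $\Sigma$ has rank one, so $Q_p=(Z_1^2-1)/\sqrt2$ and
$$T_n\overset d=\frac{S^2-1}{\sqrt2\,\theta_n},\qquad S=n^{-1/2}\sum_ie_i .$$
Write $c_q=(y^2-1)/\sqrt2$ with $y>0$. Then $\mathbb P(|Z_1|>y)=q$ and $y^2\sim2\beta\sqrt n$. The event $T_n>c_q$ corresponds to $|S|>y'$, where
$$y'^2=1+\theta_n(y^2-1)=y^2+o(1).$$
In particular, $\mathbb P(|Z_1|>y')\sim q$.

A Rademacher variable has third cumulant $0$ and fourth cumulant $-2$. For $0\le y'=O(n^{1/4})$, Cramér's theorem (Petrov, 1975, Chapter VIII) therefore states that
$$\frac{\mathbb P(S>y')}{\mathbb P(Z_1>y')}=\exp\Big\{-\frac{y'^4}{12n}+o(1)\Big\}.$$
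The right side tends to $e^{-\beta^2/3}$, which proves the first limit.

In rank one, the conditional law of $T_N^*$ is the law of $T_n^{(G)}$. Hence $\hat c_q$ is deterministic, and $\hat c_q=O(\sqrt n)$ by (2.1). Let $\bar F$ be the survival function of $Q_p$. By (6.2),
$$q=\mathbb E\bar F(\hat c_q+u),\qquad u=(\theta_n^{-1}-1)\hat c_q+\theta_n^{-1}\bar Q_n .$$
The bound (6.5) needs only $a_+>0$. Together with (6.3), it gives $q':=\bar F(\hat c_q)\sim q$. Since $\hat c_q=c_{q'}$, the second limit follows from the first. ∎
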